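\documentclass[10pt]{amsart}
\usepackage{amssymb,amsmath,mathtools}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\AVaR}{\mathrm{AVaR}}
\newcommand{\Leb}{\mathrm{Leb}}

\begin{document}

\title[Hedged risk without position limits]{Estimating hedged spectral risk without position limits: each option can halve the exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bartl and Tangpi showed that the risk of an optimally hedged loss can be estimated from $N$ i.i.d.\ observations at a rate that does not depend on the number $e$ of traded options, provided that positions are bounded. We determine what the best estimator achieves when positions are unrestricted. The error is measured uniformly over distributions on a box which obey a fixed, sufficiently large density bound, admit no arbitrage, and have finite hedged risk.

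For the average value at risk and $e$ puts, with any distinct interior strikes and any arbitrage-free prices, the minimax rate for hedging one share (short for odd $e$, long for even $e$) is $N^{-1/2^{e+1}}$. For a spectral risk measure other than the mean whose distortion is of order $t^{1/q}$, $q\geq1$, the rate in the worst market of $e$ piecewise affine options is $N^{-1/(\max\{q,2\}(q+1)^e)}$. Both rates are attained by the plug-in estimator with a growing position limit. For a maximum of two spectral risk measures, one option can already rule out uniform consistency.
\end{abstract}

\maketitle

\section{Introduction}

Consider a loss $F(S)$, where the underlying $S$ has distribution $\mu$, and options with net payoffs $G_1(S),\dots,G_e(S)$. An agent who uses a law--invariant risk measure $\rho$ and takes positions in a set $\mathcal{G}\subset\R^e$ needs the capital
\[ \inf_{g\in\mathcal{G}}\rho^\mu(F+g\cdot G), \]
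where $\rho^\mu(X):=\rho(X(S))$. Usually $\mu$ is known only through an i.i.d.\ sample $S_1,\dots,S_N$, with empirical measure $\mu_N$.

For bounded $\mathcal{G}$, Bartl and Tangpi \cite{BT} proved non-asymptotic rates for the estimator that replaces $\mu$ by $\mu_N$. A central feature of their results is that the exponent of $N$ is the same for every number of options. For the average value at risk (AVaR) the rate is $N^{-1/2}$.

The standard formulation of risk based hedging, however, has $\mathcal{G}=\R^e$. This case is taken up in \cite[Proposition A.1]{BT}: even in a non-degenerate market with finite hedged risk, the plug-in estimator equals $-\infty$ with positive probability. That argument concerns one estimator, and rests on an event of exponentially small probability. It leaves open the following question:
\[ \text{Can a better estimator retain the rates of \cite{BT} when }\mathcal{G}=\R^e\,? \]

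\emph{Our main results} show that it cannot, and quantify the loss. The obstruction is present in the most familiar hedging problem, a position in one stock hedged by puts. For AVaR, over distributions with bounded density and finite hedged risk, the best possible rate is
\[ N^{-1/4}\ \text{with one put},\qquad N^{-1/8}\ \text{with two},\qquad N^{-1/2^{e+1}}\ \text{with $e$}. \]
This holds for all strikes and all arbitrage-free prices, provided that the density bound is large enough and the stock position has the appropriate sign. The sample size needed for a given accuracy can thus be doubly exponential in the number of options. For spectral risk measures with more weight in the tail, each option can divide the exponent by a larger factor, which we identify.

The mechanism is easiest to see in the dual problem, which maximizes the price of $F$ over pricing measures that are compatible with $\mu$ and reproduce the quotes. A perturbation of $\mu$ of size $\tau\approx N^{-1/2}$ cannot be detected. Yet it can create a slack of size $\tau$ in the price of the first put. This slack allows mass $\sqrt\tau$ to be moved next to the first strike, where the put pays almost nothing. That creates a slack $\sqrt\tau$ in the price of the second put, and so on.

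\subsection{Related literature}

The closest work is \cite{BT}. Without hedging, Bartl and Eckstein \cite{BE} construct optimal estimators of AVaR under heavy tails. Kania \cite{Kania} characterizes the coherent risk measures that can be estimated uniformly on bounded losses, and also treats compact decision sets. Duchi and Namkoong \cite{DN} obtain exponents of the form $1/\max\{q,2\}$ for risk measures generated by divergence balls. For unrestricted trading, Ob{\l}\'oj and Wiesel \cite{OW} construct consistent estimators of superhedging prices and of their risk based versions. We know of no earlier minimax rate for spectral risk under unrestricted trading.

Finiteness of the hedged risk is a no-good-deal condition; see Cherny \cite{Cherny} and Herdegen and Khan \cite{HK}. Ciliberti, Kondor and M\'ezard \cite{CKM} study its failure for empirical measures. A single square root singularity at the edge of the feasible region is visible in the good-deal bounds of Cochrane and Sa\'a-Requejo \cite{CS}.

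Iterated square roots are a known feature of convex programs without a Slater point; see Wang and Pang \cite{WP} and Sturm \cite{Sturm}. Our lower bounds realize this phenomenon in option markets, through perturbations that a sample cannot detect. The induction in our upper bound follows the idea of facial reduction \cite{BW,Sturm}, in a form that is uniform over $\mu$ and covers unbounded spectra.

\subsection{Organization of the rest of the paper}

Section \ref{sec:main} states the results. The upper bound is proved in Section \ref{sec:upper}, the matching lower bounds in Section \ref{sec:sharp}, and the remaining propositions in Section \ref{sec:add}. The appendix contains a lemma on convex functions.

\section{Main results}\label{sec:main}

Throughout, $\mathcal{X}\subset\R^d$ is a compact box, $e\geq1$, and $F\colon\mathcal{X}\to\R$ and $G\colon\mathcal{X}\to\R^e$ are bounded and measurable. As in \cite{BT}, risk measures are increasing. Put
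\[ \pi^\mu(F):=\inf_{g\in\R^e}\rho^\mu(F+g\cdot G),\qquad
\pi_R^\mu(F):=\inf_{|g|\leq R}\rho^\mu(F+g\cdot G). \]

A risk measure is \emph{spectral} if $\rho=\int\AVaR_{1-\alpha}\,\gamma(d\alpha)$ for a probability $\gamma$ on $(0,1]$. Its \emph{distortion} $\psi(t):=\int(1\wedge t/\alpha)\,\gamma(d\alpha)$ is continuous, concave and nondecreasing on $[0,1]$, and
\[ \rho^\mu(X)=\int_0^\infty\psi(\mu(X>t))\,dt\qquad\text{for }X\geq0. \]
The mean corresponds to $\psi(t)=t$, and $\AVaR_u$ to $\psi(t)=1\wedge t/(1-u)$.

\begin{definition}[Minimax error]
Let $\mathcal{M}_\Lambda$ be the set of probabilities $\mu$ on $\mathcal{X}$ such that
\begin{enumerate}[(a)]
\item $\mu$ has a Lebesgue density bounded by $\Lambda$,
\item $\mu(g\cdot G<0)>0$ for every $g\neq0$,
\item $\pi^\mu(F)>-\infty$.
\end{enumerate}
With the infimum taken over all measurable functions $\widehat\pi$ of the sample, set
\[ \mathcal{R}_N:=\inf_{\widehat\pi}\sup_{\mu\in\mathcal{M}_\Lambda}E\big[|\widehat\pi-\pi^\mu(F)|\big]. \]
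\end{definition}

Conditions (b) and (c) are those of \cite[Proposition A.1]{BT}. For coherent $\rho$, since $F$ is bounded, (c) is equivalent to
\begin{equation}\label{eq:ngd}
\rho^\mu(g\cdot G)\geq0\qquad\text{for all }g\in\R^e.
\end{equation}

\subsection{Results for put options}

By a \emph{put market} we mean $\mathcal{X}=[0,L]$, strikes $0<K_1<\dots<K_e<L$, and
\[ G_j(x)=(K_j-x)^+-p_j,\qquad F(x)=(-1)^{e+1}x. \]
The prices $p_j$ are required to be \emph{arbitrage-free}, in the sense that $g\cdot G$ takes a negative value for every $g\neq0$.

\begin{theorem}[Lower bound in put markets]\label{thm:puts}
Consider any put market and a spectral risk measure whose distortion is not affine on the interval $\{\psi\geq p_1/K_1\}$. There are $\Lambda_0,c,C>0$ such that the following hold for all $\Lambda\geq\Lambda_0$ and $N\geq1$.
\begin{enumerate}[(i)]
\item $\mathcal{R}_N\geq c\,N^{-1/2^{e+1}}$.
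\item For every estimator $\widehat\pi$ and every $\varepsilon\in(0,c]$,
\[ \sup_{\mu\in\mathcal{M}_\Lambda}P\big[|\widehat\pi-\pi^\mu(F)|\geq\varepsilon\big]\geq\frac14\exp\big(-CN\varepsilon^{2^{e+1}}\big). \]
\end{enumerate}
\end{theorem}

The condition on $\psi$ always holds for $\AVaR_u$ with $u\in(0,1)$ and for strictly concave distortions. For any other spectral risk measure except the mean, it holds once $p_1/K_1$ is small enough. The distributions in the proof have densities bounded away from zero, so the slow rate is not caused by rare events.

The constants above depend on the market. In the next example they are explicit.

\begin{proposition}[Doubly exponential sample size]\label{prop:explicit}
Let $\rho=\AVaR_u$ with $u\in[1/2,1)$, let $L=e+1$, $K_j=j$ and $\Lambda\geq1$. Price the puts by the uniform distribution on the union of the intervals $[j-1,j]\subset\mathcal{X}$ with $j$ odd. Then, with $h:=1/(2\lceil(e+1)/2\rceil)$,
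\[ \frac{h}{20}\,N^{-1/2^{e+1}}\leq\mathcal{R}_N\leq h\qquad\text{for all }N\geq1. \]
The upper bound is achieved by a constant estimator.
\end{proposition}

Thus $2^{2^{e+1}}$ observations improve on a guess made without data by at most a factor of $40$, for every $e$.

\subsection{Results for general spectral risk measures}

We call $G$ \emph{piecewise affine} if $\mathcal{X}$ has a finite Borel partition such that $G$ is affine on each piece. This covers stocks, calls and puts, as well as digital, basket, spread and best-of options. For $q\in[1,\infty)$ write
\[ r:=\max\{q,2\},\qquad\kappa:=(q+1)^e. \]

\begin{theorem}[Rates with a growing position limit]\label{thm:upper}
Let $\rho$ be spectral with $\psi(t)\leq C_\psi t^{1/q}$ on $[0,1]$, let $G$ be piecewise affine, and fix $\Lambda$. There are $c,C>0$ such that the following hold for all $\mu\in\mathcal{M}_\Lambda$ and $N\geq1$.
\begin{enumerate}[(i)]
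\item With $R=N^{(\kappa-1)/(r\kappa)}$,
\[ E\big[|\pi_R^{\mu_N}(F)-\pi^\mu(F)|\big]\leq C\,N^{-1/(r\kappa)}. \]
\item For $\varepsilon\in(0,1]$ and $R=\varepsilon^{1-\kappa}$,
\[ P\big[|\pi_R^{\mu_N}(F)-\pi^\mu(F)|\geq C\varepsilon\big]\leq C\exp\big(-cN\varepsilon^{r\kappa}\big). \]
\end{enumerate}
\end{theorem}

No continuity of $F$ is needed, and the exponent does not depend on $d$. The assumption on $\psi$ holds with $q=1$ if $\psi$ is Lipschitz. It holds for $q>1$ if $\rho$ is $q$-regular in the sense of \cite{BT}, because a Pareto variable with scale $1$ and shape $q$ exceeds $t^{-1/q}$ with probability $t$.

For $q=1$, Theorem \ref{thm:puts} shows that both parts are optimal. The same is true for larger $q$.

\begin{theorem}[Sharpness of rates]\label{thm:q}
Let $q>1$ and let $\rho$ be spectral with $\psi(t)\geq c_\psi t^{1/q}$ on $[0,1]$ for some $c_\psi>0$. There are piecewise affine $F$ and $G$ on $[-1,1]$ and $c,C>0$ such that, for all $\Lambda\geq2$, $N\geq1$, $\varepsilon\in(0,c]$ and all estimators $\widehat\pi$,
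\[ \mathcal{R}_N\geq c\,N^{-1/(r\kappa)},\qquad
\sup_{\mu\in\mathcal{M}_\Lambda}P\big[|\widehat\pi-\pi^\mu(F)|\geq\varepsilon\big]\geq\frac14\exp\big(-CN\varepsilon^{r\kappa}\big). \]
\end{theorem}

The three theorems combine as follows; $\asymp$ denotes equality up to positive constants.

\begin{corollary}[Exact rates]
Let $\rho$ be a spectral risk measure other than the mean with $\psi(t)\asymp t^{1/q}$ for some $q\geq1$. Then
\[ \mathcal{R}_N=O\Big(N^{-\frac{1}{\max\{q,2\}\,(q+1)^e}}\Big) \]
for every market of $e$ piecewise affine options, and this order is attained in one such market when $\Lambda$ is large. For $\rho=\AVaR_u$, $u\in(0,1)$, one has $\mathcal{R}_N\asymp N^{-1/2^{e+1}}$ in every put market when $\Lambda$ is large.
\end{corollary}

\begin{remark}[Asymptotic and non-asymptotic rates]\label{rem:asymp}
Suppose that \eqref{eq:ngd} is strict for all $g\neq0$. Then $\pi^\mu=\pi^\mu_R$ for some $R=R(\mu)$, and \eqref{eq:stat} below gives the rate $N^{-1/r}$ with a constant depending on $\mu$. The slow rates are therefore a matter of uniformity, and arise near distributions for which some trade has zero risk. Removing just those distributions does not help: we show that Proposition \ref{prop:explicit} remains true when strictness is added to the definition of $\mathcal{M}_\Lambda$.
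\end{remark}

\subsection{Other coherent risk measures}

Leaving the spectral class does not restore the rate $N^{-1/2}$, and it can destroy uniform consistency.

\begin{proposition}\label{prop:coherent}
Let $e=1$ and $\Lambda\geq1$.
\begin{enumerate}[(i)]
\item For every coherent law--invariant $\rho$ other than the mean and the essential supremum, there are a box in $\R^2$, a bounded $F$, a linear $G$ and $c>0$ such that $\mathcal{R}_N\geq cN^{-1/4}$ for all $N$.
\item There are a maximum $\rho\leq\AVaR_{1/2}$ of two spectral risk measures and step functions $F,G$ on $[0,3]$ such that $\mathcal{R}_N\geq1/16$ for all $N$.
\end{enumerate}
\end{proposition}

The risk measure in (ii) is $q$-regular for every $q>1$. Hence the regularity assumption of \cite{BT} by itself gives no uniform rate for unrestricted trading.

\section{Rates for spectral risk measures}\label{sec:upper}

From now on $c,C>0$ denote constants that may change from line to line. They may depend on $\rho$, the market and $\Lambda$, but not on $N,R,\varepsilon,\tau$ or the unknown $\mu$. In this section the assumptions of Theorem \ref{thm:upper} are in force, and $\mu\in\mathcal{M}_\Lambda$.

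We first bound the cost of a position limit. On the $k$-th piece of the partition write
\[ y\cdot G(x)=(A_ky)\cdot x+a_k\cdot y. \]
Let $\mathcal{L}$ be the finite family of linear maps $y\mapsto A_ky$ and $y\mapsto(a_k-a_l)\cdot y$. Call $y\in\R^e$ \emph{$\ell$-separated} if $|My|\in\{0\}\cup[\ell,\infty)$ for all $M\in\mathcal{L}$. Scaling up a separated strategy brings little benefit:

\begin{lemma}\label{lem:scale}
Let $y$ be $\ell$-separated and let $X$ be measurable with $\sup X-\inf X\leq\omega<\ell$. Then, for all $\nu\geq1$,
\[ \rho^\mu(X+y\cdot G)\leq\rho^\mu(X+\nu y\cdot G)+C\omega(\omega/\ell)^{1/q}. \]
\end{lemma}

\begin{proof}
We may assume $0\leq X\leq\omega$. Put $Y:=y\cdot G$ and fix $\alpha\in(0,1]$. As $\mu$ is atomless, $\alpha\AVaR^\mu_{1-\alpha}$ of a function is its largest integral over a set of measure $\alpha$. Let $A$ be a maximizing set for $X+Y$, with $\{X+Y>t\}\subset A\subset\{X+Y\geq t\}$ for some $t$. Then
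\[ \{Y>t\}\subset A\subset\{Y\geq t-\omega\}. \]
Hence there is $m\in[t-\omega,t]$ with $\mu(Y>m)\leq\alpha\leq\mu(Y\geq m)$. Every set $A'$ of measure $\alpha$ between $\{Y>m\}$ and $\{Y\geq m\}$ is maximizing for $Y$, and it agrees with $A$ outside $B:=\{t-\omega\leq Y\leq t\}$.

On the pieces with $A_ky=0$ the function $Y$ is constant, and by separation at most one of these values lies in $[t-\omega,t]$. Call it $z$ and set $Z:=\{Y=z\}$, or $Z:=\emptyset$ if there is none. On all other pieces the gradient of $Y$ has length at least $\ell$. The density bound therefore gives
\[ \mu(B\setminus Z)\leq\delta:=C\omega/\ell. \]
We can choose $A'$ so that one of $A\cap Z$ and $A'\cap Z$ contains the other. This is automatic unless $z=m$, and in that case it follows from atomlessness. Then one of $A\setminus A'$ and $A'\setminus A$ lies in $B\setminus Z$. The two have equal measure, so $\mu(A\setminus A')\leq\delta\wedge\alpha$. Consequently
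\begin{align*}
\alpha\AVaR^\mu_{1-\alpha}(X+Y)&\leq\int_{A'}(X+Y)\,d\mu+\omega(\delta\wedge\alpha)\\
&\leq\alpha\AVaR^\mu_{1-\alpha}(X+\nu Y)-(\nu-1)\alpha\AVaR^\mu_{1-\alpha}(Y)+\omega(\delta\wedge\alpha).
\end{align*}
Divide by $\alpha$ and integrate against $\gamma$. The claim follows because $\rho^\mu(Y)\geq0$ by \eqref{eq:ngd}, and $\psi(\delta\wedge1)\leq C_\psi\delta^{1/q}$.
\end{proof}

\begin{lemma}\label{lem:bias}
For all $R\geq1$ we have $0\leq\pi_R^\mu(F)-\pi^\mu(F)\leq CR^{-1/(\kappa-1)}$.
\end{lemma}

\begin{proof}
Write $f(g):=\rho^\mu(F+g\cdot G)$. Fix $g\in\R^e$ and $\varepsilon\in(0,1]$, and set $\ell_i:=\varepsilon^{1-(q+1)^i}$. Then
\[ 1=\ell_0\leq\ell_1\leq\cdots\qquad\text{and}\qquad\ell_i(\ell_i/\ell_{i+1})^{1/q}=\varepsilon. \]
Starting from $w_0=0$, $y_0=g$ and $V_0=\R^e$, we construct intersections $V_i$ of kernels of maps in $\mathcal{L}$, and vectors $w_i\in\R^e$ and $y_i\in V_i$, such that
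\begin{equation}\label{eq:induction}
\dim V_i\leq e-i,\qquad|w_i|\leq C\ell_i,\qquad f(w_i+y_i)\leq f(g)+C\varepsilon,
\end{equation}
with $C$ independent of $g$.

Suppose \eqref{eq:induction} holds for $i$. If every map in $\mathcal{L}$ vanishes at $y_i$, then $y_i\cdot G$ is constant, and nonnegative by \eqref{eq:ngd}. Thus $f(w_i)\leq f(g)+C\varepsilon$, and we stop.

Otherwise pick $M\in\mathcal{L}$ for which $|My_i|$ is nonzero and smallest. The oscillation of $F+w_i\cdot G$ is at most $\omega:=C_1\ell_i$. Put $\ell:=2C_1\ell_{i+1}$ and
\[ y:=\Big(1\wedge\frac{\ell}{|My_i|}\Big)y_i. \]
Either $y=y_i$ or $y$ is $\ell$-separated. By Lemma \ref{lem:scale}, $f(w_i+y)\leq f(w_i+y_i)+C\varepsilon$.

The space $V_{i+1}:=V_i\cap\ker M$ is a proper subspace of $V_i$. Let $y_{i+1}$ be the orthogonal projection of $y$ onto it, and set $w_{i+1}:=w_i+y-y_{i+1}$. The map $M$ is injective on $V_i\cap V_{i+1}^\perp$, and only finitely many pairs $(V_i,M)$ can occur. Hence $|y-y_{i+1}|\leq C|My|\leq C\ell_{i+1}$, which proves \eqref{eq:induction} for $i+1$.

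The construction stops at some $i\leq e$. As $g$ was arbitrary, $\pi_R^\mu(F)\leq\pi^\mu(F)+C\varepsilon$ whenever $R\geq C_0\varepsilon^{1-\kappa}$. This proves the lemma for $R\geq C_0$. For smaller $R$, note that \eqref{eq:ngd} gives $-\|F\|_\infty\leq\pi^\mu(F)\leq\pi^\mu_R(F)\leq\|F\|_\infty$.
\end{proof}

Next we bound the sampling error for a single position.

\begin{lemma}\label{lem:single}
For measurable $X\colon\mathcal{X}\to[0,1]$ and $t>0$,
\[ P\big[|\rho^{\mu_N}(X)-\rho^\mu(X)|\geq t\big]\leq3\exp(-cNt^r). \]
\end{lemma}

\begin{proof}
By concavity, $\psi'(s)\leq\psi(s)/s\leq C_\psi s^{1/r-1}$. Hence
\[ |\psi(a)-\psi(b)|\leq C|a^{1/r}-b^{1/r}|\leq C|\sqrt a-\sqrt b|^{2/r}. \]
With $Z_s:=N(\sqrt{\mu_N(X>s)}-\sqrt{\mu(X>s)})^2$, Jensen's inequality gives
\[ N|\rho^{\mu_N}(X)-\rho^\mu(X)|^r\leq C\int_0^1Z_s\,ds. \]
The relative entropy between Bernoulli laws with parameters $a$ and $b$ is at least $(\sqrt a-\sqrt b)^2$. Chernoff's bound thus yields $P[Z_s\geq z]\leq2\exp(-z)$, as in \cite{Okamoto}, and so $E[\exp(Z_s/2)]\leq3$. By Jensen's inequality $E[\exp(\frac12\int_0^1Z_s\,ds)]\leq3$, and Markov's inequality finishes the proof.
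\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $R\geq1$ and $t>0$. Apply Lemma \ref{lem:convex} on the ball $\{|g|\leq R\}$ to $f(g)=\rho^\mu(F+g\cdot G)$ with $\eta=Rt$. It provides a deterministic set of at most $C$ strategies. For each of them $F+g\cdot G$ has oscillation at most $CR$. Since $g\mapsto\rho^{\mu_N}(F+g\cdot G)$ is convex, Lemma \ref{lem:single} and a union bound give
\begin{equation}\label{eq:stat}
P\big[|\pi_R^{\mu_N}(F)-\pi_R^\mu(F)|\geq CRt\big]\leq C\exp(-cNt^r).
\end{equation}
Integrating over $t$ and using Lemma \ref{lem:bias}, the expected total error is at most $C(RN^{-1/r}+R^{-1/(\kappa-1)})$. This proves (i). For (ii), take $t=\varepsilon^\kappa$.
\end{proof}

\section{Sharpness of rates}\label{sec:sharp}

Write $Q[X]:=\int X\,dQ$, and let $\mathcal{Q}^\mu$ be the set of probabilities $Q$ with $Q(A)\leq\psi(\mu(A))$ for all Borel sets $A$. Then $\rho^\mu(X)=\max_{Q\in\mathcal{Q}^\mu}Q[X]$; see \cite[Section 4.6]{FS}. The corresponding densities form a closed, convex and uniformly integrable, hence weakly compact, subset of $L^1(\mu)$. Call $Q$ \emph{calibrated} if $Q[G]=0$. Sion's minimax theorem gives
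\begin{equation}\label{eq:dual}
\pi^\mu(F)=\sup\{Q[F]:Q\in\mathcal{Q}^\mu\text{ is calibrated}\}.
\end{equation}

Let $\varphi$ be the right derivative of $\psi$, and $\Leb$ the uniform distribution on $[0,1]$. As $\varphi$ is nonincreasing, the convex set $\mathcal{Q}^{\Leb}$ contains every measure whose density is a rearrangement of $\varphi$. If $\mu$ is the image of $\Leb$ under a map $T$, then $T$ maps $\mathcal{Q}^{\Leb}$ into $\mathcal{Q}^\mu$.

For an interval $W\subset[0,1]$ and small $\tau>0$, consider the density equal to $1+\tau$ on the left half of $W$, to $1-\tau$ on the right half, and to $1$ elsewhere. Its quantile function $\Theta_\tau^W$ maps $W$ onto itself, is the identity outside $W$, and satisfies
\begin{equation}\label{eq:theta}
\Theta_\tau^W(t)\leq t,\qquad\int_W\big(t-\Theta_\tau^W(t)\big)\,dt=\tau|W|^2/4.
\end{equation}

Both lower bounds use Le Cam's two point method \cite[Chapter 2]{Tsybakov} in the following form.

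\begin{lemma}\label{lem:lecam}
Let $a,b>0$. Suppose that $\mu_0\in\mathcal{M}_\Lambda$ and that, for all small $\tau>0$, there is $\mu_\tau\in\mathcal{M}_\Lambda$ with $\pi^{\mu_\tau}(F)-\pi^{\mu_0}(F)\geq c\tau^{1/a}$ and
\begin{equation}\label{eq:tv}
1-\mathrm{TV}(\mu_0^{\otimes N},\mu_\tau^{\otimes N})\geq\tfrac12\exp(-2N\tau^b)\qquad\text{for all }N.
\end{equation}
Then, for all small $\varepsilon$, every estimator has error at least $\varepsilon$ with probability at least $\frac14\exp(-CN\varepsilon^{ab})$ under some $\mu\in\mathcal{M}_\Lambda$. Moreover $\mathcal{R}_N\geq cN^{-1/(ab)}$. Condition \eqref{eq:tv} holds with $b=2$ if $|d\mu_\tau/d\mu_0-1|\leq\tau$.
\end{lemma}

\begin{proof}
Choose $\tau$ with $c\tau^{1/a}=2\varepsilon$. No number is at distance less than $\varepsilon$ from both targets. Hence the two error probabilities add up to at least the left side of \eqref{eq:tv}. Taking for $\varepsilon$ a small multiple of $N^{-1/(ab)}$ bounds $\mathcal{R}_N$. The last claim follows from $\mathrm{KL}(\mu_\tau\|\mu_0)\leq\chi^2(\mu_\tau\|\mu_0)\leq\tau^2$ and the inequality $1-\mathrm{TV}\geq\frac12\exp(-\mathrm{KL})$.
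\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:puts}]
Put $K_0:=0$ and $I_j:=[K_{j-1},K_j]$ for $1\leq j\leq e$.
\begin{enumerate}[(a)]
\item
\emph{Splitting the prices.}
The constants and the puts span the continuous functions that are affine on each $I_j$ and constant on $[K_e,L]$. Let $B_0,\dots,B_e$ be the basis of this space with $B_i(K_j)=1_{i=j}$, and let $\beta_i$ be the price of $B_i$. Then $B_i-\beta_i=g\cdot G$ for some $g\neq0$, so absence of arbitrage gives $\beta_i>0$. Also $\sum_i\beta_i=1$ and $\beta_0=p_1/K_1$.

By assumption there is $\alpha\in(0,1)$ with $\psi(\alpha)>\beta_0$ such that $\psi$ is not affine in any neighbourhood of $\alpha$. If $\psi$ reaches $1$ before $t=1$, we take for $\alpha$ the first such point. Set
\[ \lambda:=\frac{\psi(\alpha)-\beta_0}{1-\beta_0}\in(0,1], \]
and let $\lambda_j:=\lambda$ for odd $j$ and $\lambda_j:=1-\lambda$ for even $j$. Define
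\[ u_1:=\beta_0,\quad u_j:=\lambda_j\beta_{j-1}\ \ (2\leq j\leq e),\quad
v_j:=\lambda_j\beta_j\ \ (j<e),\quad v_e:=\lambda_e\beta_e/2. \]
The sum of $u_j+v_j$ over odd $j$ is less than $\psi(\alpha)$. The sum over even $j$ is less than $1-\psi(\alpha)$ if $\lambda<1$. If $\lambda=1$ it is zero, and $\varphi=0$ on $[\alpha,1)$.

\item
\emph{The distribution $\mu_0$.}
By (a) we can divide $[0,1]$ into intervals of positive length, ordered from left to right as
\[ J_1,\ J_3,\ J_5,\ \dots,\ J_*,\ \dots,\ J_4,\ J_2, \]
such that $\int_{J_j}\varphi\,dt=u_j+v_j$ for $j\leq e$ and $\alpha$ is interior to $J_*$. Call the end of $J_j$ closer to $\alpha$ its inner end.

Let $T$ map $J_j$ onto $I_j$ by a bi-Lipschitz bijection that sends the inner end to $K_j$ and satisfies $\int_{J_j}B_j(T)\varphi\,dt=v_j$. If $u_j=v_j=0$, the last condition is void. Otherwise both are positive, and we use rescaled copies of $t\mapsto(\exp(st)-1)/(\exp(s)-1)$, read as the identity for $s=0$. As $s$ runs through $\R$, the integral runs through $(0,u_j+v_j)$. Finally, let $T$ map $J_*$ affinely onto $[K_e,L]$, so that $F\circ T$ decreases there.

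Let $\mu_0$ and $Q_0$ be the images of $\Leb$ and $\varphi(t)\,dt$ under $T$. The density of $\mu_0$ lies between two positive constants. We have $Q_0[B_0]=\beta_0$ and $Q_0[B_i]=v_i+u_{i+1}=\beta_i$ for $0<i<e$. Since $\sum_iB_i=1$, also $Q_0[B_e]=\beta_e$. So $Q_0$ is calibrated, and $\mu_0\in\mathcal{M}_\Lambda$ for large $\Lambda$.

\item
\emph{We have $\pi^{\mu_0}(F)=Q_0[F]$.}
Let $Q\in\mathcal{Q}^{\mu_0}$ be calibrated. The function $U(t):=\psi(t)-Q(T([0,t]))$ is continuous and nonnegative, and vanishes at $0$ and $1$. Suppose that $U=0$ on $J_1,\dots,J_{j-1}$. Then $Q=Q_0$ on $[0,K_{j-1}]$, and $U$ vanishes at the outer end of $J_j$. Both measures give the same price to the $j$-th put, so integration by parts yields
\[ 0=\int_{J_j}(K_j-T)\,dU=\int_{J_j}U\,dT. \]
As $T$ is strictly monotone on $J_j$, we get $U=0$ there. By induction $U$ vanishes outside the interior of $J_*$. Therefore $Q_0[F]-Q[F]=-\int_{J_*}U\,d(F\circ T)\geq0$, and \eqref{eq:dual} gives the claim.

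\item
\emph{The perturbation.}
Let $H_j:=B_0+\dots+B_{j-1}$ for $1\leq j\leq e$. This function equals $1$ on $[0,K_{j-1}]$, decreases linearly to $0$ on $I_j$, and vanishes above $K_j$. A probability is calibrated if and only if it agrees with $Q_0$ on $H_1,\dots,H_e$.

Fix a nondegenerate compact interval $W$ in the interior of $J_1$. Let $\mu_\tau$ be the image of $\Leb$ under $T_\tau:=T\circ\Theta_\tau^W$. Then $|d\mu_\tau/d\mu_0-1|\leq\tau$. Moreover $H_j\circ T_\tau=H_j\circ T$ for $j\geq2$, and by \eqref{eq:theta}
\[ \theta:=\int_W\big(H_1(T_\tau)-H_1(T)\big)\varphi\,dt\asymp\tau. \]

\item
\emph{The cascade.}
Fix $t^-<\alpha<t^+$ in the interior of $J_*$, and note that $\varphi(t^-)>\varphi(t^+)$. For small $\delta$, take the subinterval of length $\delta$ at the inner end of $J_j$. Let $\varphi_{j,\delta}$ arise from $\varphi$ by exchanging its values there with those on $[t^+,t^++\delta]$ if $j$ is odd, and with those on $[t^--\delta,t^-]$ if $j$ is even.

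On the subinterval, $(-1)^j(\varphi_{j,\delta}-\varphi)$ lies between two positive constants. After applying $T$, the exchange thus adds mass $(-1)^jm_j(\delta)$ to $I_j$, at the expense of $[K_e,L]$, and changes the integral of $H_j$ by $(-1)^jk_j(\delta)$. Here $m_j$ and $k_j$ are continuous, and
\[ m_j(\delta)\asymp\delta,\qquad k_j(\delta)\asymp\delta^2, \]
because $T$ is bi-Lipschitz on $J_j$ and $H_j(K_j)=0$. The integral of $H_i$ is unchanged for $i<j$, and changes by $(-1)^jm_j(\delta)$ for $i>j$.

Choose $\delta_1,\dots,\delta_e$ successively such that
\begin{equation}\label{eq:cascade}
k_1(\delta_1)=e\theta,\qquad k_j(\delta_j)=\sum_{i<j}(-1)^{j-1-i}m_i(\delta_i)\quad(j\geq2).
\end{equation}
For small $\tau$ this is possible, with $\delta_j\asymp\tau^{1/2^j}$. Indeed, by induction the term $i=j-1$ dominates the sum, and the intermediate value theorem applies.

Let $Q\in\mathcal{Q}^{\mu_\tau}$ be the image of $\frac1e\sum_j\varphi_{j,\delta_j}(t)\,dt$ under $T_\tau$. For small $\tau$ none of the exchanged intervals meets $W$, so \eqref{eq:cascade} says precisely that $Q$ is calibrated. In particular $\mu_\tau\in\mathcal{M}_\Lambda$ for large $\Lambda$.

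The last exchange moves mass $m_e(\delta_e)$ over a distance of at least $c$, upwards if $e$ is odd and downwards if $e$ is even. The other exchanges, and the passage from $T$ to $T_\tau$, affect the integral of $F$ by $O(\tau^{1/2^{e-1}})$. Hence, for small $\tau$,
\[ \pi^{\mu_\tau}(F)-\pi^{\mu_0}(F)\geq Q[F]-Q_0[F]\geq c\,\tau^{1/2^e}. \]
Lemma \ref{lem:lecam} with $a=2^e$ and $b=2$ completes the proof.\qedhere
\end{enumerate}
\end{proof}

For $q>1$ we arrange that every exchange involves the largest values of $\varphi$.

\begin{proof}[Proof of Theorem \ref{thm:q}]
Choose $0<x_e<\dots<x_0<\bar x$ with $\psi(\bar x)<1$, so that $\varphi(\bar x)>0$. Put $I_j:=(x_j,x_{j-1}]$, and define on $[-1,1]$
\begin{align*}
H_1(x)&:=(-x)^+-(x-x_1)^+,\\
H_j(x)&:=1_{I_{j-1}}(x)-(x-x_j)1_{I_j}(x)\qquad(2\leq j\leq e).
\end{align*}
Let $F:=1_{I_e}$, $\mu_0:=\Leb$, $Q_0:=\varphi(x)\,dx$ and $G_j:=H_j-Q_0[H_j]$.
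\begin{enumerate}[(a)]
\item
\emph{The distribution $\mu_0$.}
Suppose that $g\cdot G\geq0$ $\mu_0$-almost surely. Since $Q_0[g\cdot G]=0$, the function $g\cdot G$ vanishes on each $I_j$. Its slope there is $-g_j$, so $g=0$. Hence $\mu_0\in\mathcal{M}_\Lambda$.

For calibrated $Q\in\mathcal{Q}^{\mu_0}$ put $U(t):=\psi(t)-Q([0,t])\geq0$. Integration by parts gives $0=(Q_0-Q)[H_1]=\int_{x_1}^1U\,dt$. If $U=0$ on $[x_{j-1},1]$, it likewise gives $0=(Q_0-Q)[H_j]=\int_{I_j}U\,dt$. So $U=0$ on $[x_e,1]$, and $\pi^{\mu_0}(F)=Q_0[F]$.

\item
\emph{The perturbation.}
If $q\leq2$, let $s:=0$, $W:=(x_0,\bar x)$ and $T_\tau:=\Theta_\tau^W$. If $q>2$, let $s:=\tau^q$, $W:=[0,s]$ and $T_\tau(x):=x-1_W(x)$. Let $\mu_\tau$ be the image of $\Leb$ under $T_\tau$. For small $\tau$ it has density at most $2$, and \eqref{eq:tv} holds with $b=r$; for $q>2$ the left side of \eqref{eq:tv} equals $(1-\tau^q)^N$. As $G$ is constant on $[0,x_e]$, the measure $\mu_\tau$ inherits from $\mu_0$ the property that $g\cdot G<0$ with positive probability for $g\neq0$.

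Composition with $T_\tau$ changes neither $F$ nor $H_2,\dots,H_e$. In both cases $\theta:=Q_0[H_1\circ T_\tau-H_1]$ satisfies
\[ \theta\geq c\tau,\qquad\psi(s)\leq2\theta,\qquad\theta\to0\ \text{ as }\tau\to0. \]
For $q\leq2$ this follows from \eqref{eq:theta}. For $q>2$ it follows from $\theta=\int_0^s(1-x)\varphi(x)\,dx$.

\item
\emph{The cascade.}
Since $\varphi(0+)=\infty$, there is $0<\delta_0\leq\min_j|I_j|$ with $\varphi(2\delta_0)\geq2\varphi(x_e)$. In particular $2\delta_0<x_e$. Take $\tau$ so small that $s\leq\delta_0$. For $\delta\leq\delta_0$, let $\varphi_{j,\delta}$ arise from $\varphi$ by exchanging its values on $(s,s+\delta]$ and $(x_j,x_j+\delta]$. For $0<t\leq\delta_0$,
\[ \Delta_j(t):=\varphi(s+t)-\varphi(x_j+t)\geq\tfrac12\varphi(s+t)\geq\varphi(x_e). \]
Write $H_{e+1}:=F$. The exchange raises the integral of $H_{j+1}$ by $m_j(\delta):=\int_0^\delta\Delta_j\,dt$ and lowers that of $H_j$ by $k_j(\delta):=\int_0^\delta t\Delta_j\,dt$. It does not affect the other $H_i$. We have
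\[ c\delta^2\leq k_j(\delta)\leq\delta m_j(\delta),\qquad
m_j(\delta)\leq\psi(\delta)\leq2m_j(\delta)+\psi(s). \]
If $k_j(\delta)\geq\theta$, then $m_j(\delta)\geq\theta$, and so $c_\psi\delta^{1/q}\leq\psi(\delta)\leq4m_j(\delta)$. In that case
\begin{equation}\label{eq:gain}
k_j(\delta)\leq Cm_j(\delta)^{q+1}.
\end{equation}

Solve $k_1(\delta_1)=e\theta$, and then $k_j(\delta_j)=m_{j-1}(\delta_{j-1})$ for $j=2,\dots,e$. By induction the right sides are at least $\theta$ and tend to $0$ with $\tau$, so solutions exist for small $\tau$. The image $Q$ of $\frac1e\sum_j\varphi_{j,\delta_j}(t)\,dt$ under $T_\tau$ lies in $\mathcal{Q}^{\mu_\tau}$. It is calibrated, because the exchanged intervals do not meet $W$. Hence $\mu_\tau\in\mathcal{M}_\Lambda$, and $e$ applications of \eqref{eq:gain} give
\[ \pi^{\mu_\tau}(F)-\pi^{\mu_0}(F)\geq m_e(\delta_e)/e\geq c\,\tau^{1/\kappa}. \]
Now apply Lemma \ref{lem:lecam} with $a=\kappa$ and $b=r$.\qedhere
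\end{enumerate}
\end{proof}

\section{Additional proofs}\label{sec:add}

\subsection{The proof of Proposition \ref{prop:explicit}}

Let $\alpha:=1-u\leq1/2$ and $I_j:=[j-1,j]$ for $j\leq e+1$. Here $\mathcal{Q}^\mu$ consists of the probabilities $Q\leq\mu/\alpha$. The pricing measure $Q_0$ has density $2h$ on the odd intervals. A nonnegative $g\cdot G$ must vanish on these intervals, hence at $0,\dots,e$, so $g=0$. The prices are thus arbitrage-free.

\begin{enumerate}[(a)]
\item
For calibrated $Q$, the number $Q[x]$ differs from $Q[(x-e)^+]$ by a known constant. Moreover $0\leq(x-e)^+\leq B_e(x):=1\wedge(x-e+1)^+$ on $\mathcal{X}$, and $Q[B_e]=Q_0[B_e]\leq2h$. By \eqref{eq:dual}, all values $\pi^\mu(F)$ with $\mu\in\mathcal{M}_\Lambda$ lie in one interval of length $2h$. Its midpoint gives the upper bound.

\item
Let $\mu_0$ be $\alpha Q_0$ plus $1-\alpha$ times the uniform distribution on the even intervals. For $Q\in\mathcal{Q}^{\mu_0}$, the measure $(-1)^j(Q-Q_0)$ is nonnegative on $I_j$. If $Q$ is calibrated, the puts successively force $Q=Q_0$ on $I_1,\dots,I_e$, and the total mass forces it on $I_{e+1}$. So $\pi^{\mu_0}(F)=Q_0[F]$.

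For $\tau\in(0,1/4]$, obtain $\mu_\tau$ by multiplying the density of $\mu_0$ by $1+\tau$ on $I_1$ and removing the excess mass uniformly from the even intervals. Then $|d\mu_\tau/d\mu_0-1|\leq\tau$, and both measures have density at most $1$. The density of $\mu_\tau/\alpha$ is $2h(1+\tau)$ on $I_1$, is $2h$ on the other odd intervals, and is at least $3h/2$ on the even ones.

\item
Set $\delta_1:=\sqrt\tau$ and $s_1:=\delta_1-\tau$. For $2\leq j\leq e$ set
\[ \delta_j:=\sqrt{2s_{j-1}},\qquad s_j:=\delta_j-s_{j-1}. \]
For $s\in[0,1/2]$ we have $\sqrt{2s}/2\leq\sqrt{2s}-s\leq1/2$. By induction, $\delta_j\leq1$ and $\tau^{1/2^j}\leq2s_j\leq1$. Define
\[ D:=h\Big(\tau1_{I_1}+\sum_{j=1}^e(-1)^j1_{[j-\delta_j,j]}+(-1)^{e+1}s_e1_{I_{e+1}}\Big). \]
The function $\Phi(k):=\int(k-x)^+D(x)\,dx$ satisfies $\Phi''=D$. The recursion gives $\Phi(j)=0$ and $\Phi'(j)=(-1)^jhs_j$ for $j=1,\dots,e$. In particular $\int D\,dx=0$. By the density bounds in (b), $Q:=Q_0+D\,dx$ is a calibrated element of $\mathcal{Q}^{\mu_\tau}$. Hence
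\[ \pi^{\mu_\tau}(F)-\pi^{\mu_0}(F)\geq(-1)^{e+1}\int(x-e)^+D\,dx=\frac{hs_e}{2}\geq\frac h4\tau^{1/2^e}. \]
For $\tau=1/(4\sqrt N)$ this gap is at least $\frac h8N^{-1/2^{e+1}}$. By Pinsker's inequality the laws of the two samples have total variation distance at most $\sqrt{1/32}<1/5$. The two expected errors of any estimator therefore add up to at least $4/5$ of the gap. This proves the lower bound.

\item
We verify the claim in Remark \ref{rem:asymp}. Let $\tau>0$. On the interior of each $[j-\delta_j,j]$, the density of $Q$ lies strictly between $0$ and that of $\mu_\tau/\alpha$. If $\rho^{\mu_\tau}(g\cdot G)=0$, then $Q$ maximizes the integral of $g\cdot G$ over $\mathcal{Q}^{\mu_\tau}$. Thus $g\cdot G$ is constant on these intervals, which forces $g=0$. So \eqref{eq:ngd} is strict for $\mu_\tau$.

Further, $\tau\mapsto\pi^{\mu_\tau}(F)$ is an infimum of continuous functions, so $\limsup_{\tau'\to0}\pi^{\mu_{\tau'}}(F)\leq\pi^{\mu_0}(F)$. We may therefore replace $\mu_0$ by $\mu_{\tau'}$ in the last step of (c) and let $\tau'\to0$.\qed
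\end{enumerate}

\subsection{The proof of Proposition \ref{prop:coherent}}

(i) Let $V$ have density $\cos^2(\pi v/2)$ on $[-1,1]$, let $U$ be independent of $V$ and uniform on $[-1,1]$, and put $\xi:=\operatorname{sign}U$. Since $\rho$ is not the mean, Kusuoka's representation as a supremum of mixtures of AVaR \cite[Section 4.5]{FS} gives $\rho(V)>0$ and $\rho(\xi)>0$. Also $\rho(V)<1$. Otherwise $V\leq v+(1-v)1_{V>v}$ would give $\rho(1_{V>v})=1$ for all $v<1$, and $\rho$ would be the essential supremum.

The function $f(t):=\rho(V+t\xi)$ is convex, even, $1$-Lipschitz and unbounded, and $0<f(0)\leq f(t)<1+|t|$. Choose $M>1$ with $f(M-1)>f(0)$, and then $b>0$ with
\[ bM^2<f(M-1)-f(0),\qquad2bM<\rho(\xi). \]
Let $t_0$ minimize $f(t)-bt^2$ over $[0,M]$. Then $t_0<M-1$. Hence, for $s\in[0,1]$ and small $\tau>0$,
\begin{equation}\label{eq:curv}
f(t_0+s)-f(t_0)\geq2bt_0s+bs^2,\qquad f(t_0)-f(t_0-\tau)\leq2bt_0\tau.
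\end{equation}
If $t_0=0$, the second inequality holds because $f$ is minimal at $0$.

For $|t|\leq M$ and $0\leq a\leq f(0)/2$, let $\mu_{t,a}$ be the law of $(V+t\xi-f(t)+a,\,U)$. On a box containing all their supports, put $G(x):=x_1$ and $F(x):=\operatorname{sign}x_2$. Under $\mu_{t,a}$ the payoff $G$ takes both signs, has negative mean, and has risk $a\geq0$. So $\mu_{t,a}\in\mathcal{M}_\Lambda$. For $s>0$,
\[ \rho^{\mu_{t,a}}(F+G/s)=\frac{f(t+s)-f(t)+a}{s}. \]

Under $\mu_{t_0-\tau,0}$, the choice $s=\tau$ and \eqref{eq:curv} show that the hedged risk is at most $2bt_0$. Under $\mu_{t_0,\tau}$, the displayed expression is at least $2bt_0+2\sqrt{b\tau}$ for $s\leq1$. By convexity it is at least $2bt_0+b$ for $s\geq1$. For $g\leq0$, subadditivity and comparison with the mean give
\[ \rho^{\mu_{t_0,\tau}}(F+gG)\geq\max\big\{\rho(\xi)-|g|\tau,\ |g|f(0)/2\big\}\geq\rho(\xi)-C\tau. \]
As $\rho(\xi)>2bt_0$, the two hedged risks differ by at least $2\sqrt{b\tau}$ for small $\tau$.

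Given $U$, the first coordinates of the two laws are shifts of each other by at most $3\tau$. The square root of the density of $V$ is Lipschitz, so the Hellinger distance between the laws is at most $C\tau$. If $\tau$ is a small multiple of $N^{-1/2}$, the laws of the samples have total variation distance at most $1/2$. This gives $\mathcal{R}_N\geq cN^{-1/4}$.

\medskip
(ii) Let $\rho$ be the maximum of the spectral risk measures with distortions $\min\{3t/2,1\}$ and $\min\{2t,(1+t)/2\}$. Put
\[ F:=1_{[2,3]},\qquad G:=1_{[1,3]}+1_{[2,3]}-\tfrac{11}{8}. \]
For $\tau\in[0,1/12]$, let $\mu_\tau$ have densities $\frac14+\tau$, $\frac12-\tau$ and $\frac14$ on the three unit intervals. Evaluating both distortions at $1/4$ and $3/4-\tau$ gives
\[ \rho^{\mu_\tau}(F+gG)=\max\Big\{\frac38,\ \frac12-\frac{g\tau}{2}\Big\}\qquad\text{for }g\geq0. \]
This is nonincreasing in $g$, so by convexity negative $g$ do no better. Hence $\mu_\tau\in\mathcal{M}_\Lambda$, with $\pi^{\mu_0}(F)=1/2$ and $\pi^{\mu_\tau}(F)=3/8$ for $\tau>0$. It follows that $\mathcal{R}_N\geq(1-N\tau)/16$, and we let $\tau\to0$.\qed

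\appendix
\section{Supplementary results}

The following lemma reduces the estimation of a convex minimum to boundedly many function values. The idea of rounding a level set and testing finitely many points comes from derivative-free convex optimization; see \cite{NY}.

\begin{lemma}\label{lem:convex}
Let $K\subset\R^e$ be compact and convex with nonempty interior, let $f\colon K\to\R$ be continuous and convex, and let $\eta>0$. There is a set $D\subset K$ of at most $C_e$ points such that every convex $\tilde f\colon K\to\R$ with $|\tilde f-f|\leq\eta$ on $D$ satisfies $|\inf_K\tilde f-\min_Kf|\leq C_e\eta$. The constant $C_e$ depends only on $e$.
\end{lemma}

\begin{proof}
We may assume that $\eta=1$ and $\min f=f(x^*)=0$. Write $B(x,s)$ for closed Euclidean balls. The set $\{f\leq1\}$ is a convex body. By John's ellipsoid theorem, after an affine change of coordinates,
\[ B(0,e)\subset\{f\leq1\}\subset B(0,e^2). \]
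If $f(z)\leq3$, then $f((z+2x^*)/3)\leq1$, and hence $|z|\leq5e^2$. Let
\[ D:=K\cap\mathbb{Z}^e\cap B(0,12e^2). \]
This set contains $0$ and the points at distance $e$ from $0$ on the coordinate axes, whose convex hull contains $B(0,\sqrt e)$. Thus $\tilde f(0)\geq-1$, and $\tilde f\leq2$ on $B(0,\sqrt e)$.

Suppose that $\tilde f(y)\leq2$ for some $y\in K$ with $|y|\geq12e^2$. By convexity we may take $|y|=12e^2$, and then $\tilde f\leq2$ on $B(y/2,\sqrt e/2)\subset K$. This ball contains a lattice point $z$, which lies in $D$. So $f(z)\leq3$, although $|z|\geq6e^2-\sqrt e/2>5e^2$. This is a contradiction.

It remains to consider $y\in K$ with $0<|y|<12e^2$. Convexity along the segment from $-\sqrt e\,y/|y|$ through $0$ to $y$ gives $\tilde f(y)\geq-1-3|y|/\sqrt e$. Altogether $-1-36e^{3/2}\leq\inf_K\tilde f\leq2$.
\end{proof}

\end{document}
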